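\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NC}{\mathcal{N}_C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A projected descent method for minimization of nonsmooth functions over arbitrary closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We give a feasible descent method for minimizing a locally Lipschitz function over an arbitrary closed set that is known only through its projection. Trial points come from projected gradient steps on a smoothed bundle model. For weakly semismooth objectives, the method is deterministic and every cluster point of the whole sequence of iterates is stationary with respect to the limiting normal cone. No convexity, regularity or boundedness of the feasible set is needed. This carries a recent convergence theorem of Maleknia and Soleimani-damaneh from polyhedral sets to all closed sets. A variant without line search evaluates the objective only at feasible points and needs semismoothness only at the cluster point. A randomized variant handles every locally Lipschitz objective. The method has a computable stopping test, and we bound the number of projections and subgradient searches needed to meet it. Examples show that the earlier method can fail at a nonstationary point and that, within a natural class of methods, the limiting normal cone cannot be replaced by the regular one.

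\section{Introduction}
Many nonsmooth optimization problems have a feasible set that is easy to project onto but is neither convex nor regular. Sparse vectors, matrices of bounded rank and complementarity sets are typical cases. We consider the problem
\begin{equation}\label{P}
\min\ f(x)\quad\text{s.t.}\quad x\in C,
\end{equation}
where $f:\R^n\to\R$ is locally Lipschitz and $C\subseteq\R^n$ is nonempty and closed. We look for a descent method whose cluster points satisfy $0\in\partial f(x)+\NC(x)$, where $\partial f$ is the Clarke subdifferential and $\NC$ is the limiting normal cone.

One group of methods allows a general objective and restricts the constraints. Mifflin \cite{Mifflin} treats semismooth inequalities, with stationarity expressed through the constraint function. Kiwiel \cite{Kiwiel} gives a bundle method for linear constraints whose cluster points are all stationary. For closed convex sets, Buzaglo and Kornowski \cite{BK} find approximately stationary points by a randomized method with a nearly optimal number of gradient evaluations. Ding and Yuan \cite{DY} show that deterministic methods need exponentially many evaluations in the worst case, even on a box.

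A second group allows any closed set and restricts the objective. Olikier and Waldspurger \cite{OW} analyze projected gradient descent for smooth $f$. Kanzow, Kr\"uger and Lehmann \cite{KKL} extend the analysis to upper-$C^2$ functions, a class that does not contain $|x|$. Projected subgradient methods with vanishing step sizes apply when $C$ is given by a suitably regular inequality \cite{EN} or when the data are definable \cite{DDKL}, but they are not descent methods.

Our starting point is the projected descent method of Maleknia and Soleimani-damaneh \cite{MS}. They assume that $f$ is weakly semismooth, $C$ is polyhedral and the initial sublevel set is bounded. Their main theorem \cite[Theorem 6.2]{MS} states that the cluster points of two subsequences of iterates are stationary. They ask about the whole sequence, and they leave open the case of closed convex sets, where the projection need not be directionally differentiable. Since null steps do not move the iterate, the first question reduces to their theorem whenever infinitely many serious steps occur. However, their subgradient search can run forever at a nonstationary point (Section~\ref{ex1}), so an extension needs a different way of producing trial points.

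We develop such a method for every closed set $C$. It has three variants, which differ only in how a new subgradient is found: at the \emph{endpoint} of the trial step (E), by \emph{bisection} (B), or at \emph{random} (R). Our main result, Theorem~\ref{main}, states that every cluster point is stationary in each of the following settings.
\begin{center}
\begin{tabular}{llll}
\hline
Variant & Assumption on $f$ & $f$ is evaluated & Guarantee\\
\hline
E & semismooth at the cluster point & in $C$ & deterministic\\
B & weakly semismooth & in $\conv C$ & deterministic\\
R & locally Lipschitz only & near $C$ & almost sure\\
\hline
\end{tabular}
\end{center}
For convex $C$, variant B has the function class, the feasible evaluations and the stationarity notion of \cite{MS}, and so settles the case left open there. To our knowledge, no earlier descent method has these guarantees on arbitrary closed sets.

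The main step is Lemma~\ref{cycle}. It shows that, on any closed set, a bounded number of projections produces either a certificate of approximate stationarity or a nearby feasible point at which the whole bundle predicts a fixed decrease. The certificate contains a single normal vector, so the normal cone is never convexified.

Several ingredients are borrowed. The smoothing of the model is that of \cite{Nesterov}. The bisection is a form of Mifflin's search \cite{Mifflin}, and the random search follows \cite{Zhang,DDLPY}. The averaged test in Step~4 of Algorithm~\ref{A1} appears for convex sets in \cite{BK}, which builds on \cite{CMO}, and Lemma~\ref{norestart} adapts the regret argument of those papers. Uniform reasoning near a cluster point is used in \cite{OW}, and semismoothness at a limit point is used in \cite{EN}.

Section~\ref{S2} fixes notation. Sections~\ref{S3} and~\ref{S4} treat projections and stationarity. We derive the method in Section~\ref{S5} and analyze it in Section~\ref{S6}. Section~\ref{S7} contains the examples, and Section~\ref{S8} some closing comments.

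\section{Basic Concepts}\label{S2}
The norm is Euclidean, and $\B_\eps(x)$ is the closed ball with center $x$ and radius $\eps$. Throughout, $f$ is locally Lipschitz and $\partial f$ is its Clarke subdifferential \cite{Clarke}. The $\eps$-subdifferential of Goldstein \cite{Goldstein} is
\[
\partial_\eps f(x):=\conv\bigcup_{y\in\B_\eps(x)}\partial f(y).
\]
The map $\partial f$ is locally bounded and upper semicontinuous, with compact convex values. Hence, if $x_k\to x$, $\eps_k\to0$ and $g_k\in\partial_{\eps_k}f(x_k)$, then $\{g_k\}$ is bounded and its cluster points lie in $\partial f(x)$. Lebourg's mean value theorem states that $f(y)-f(x)=\zeta^T(y-x)$ for some subgradient $\zeta$ at a point of the open segment between $x$ and $y$. In particular, a bound on the subgradients over a ball is a Lipschitz constant there.

\begin{definition}
The function $f$ is \emph{weakly semismooth at $z$} if, for every $d\in\R^n$, the numbers $\xi^Td$ with $\xi\in\partial f(z+hd)$ have a limit as $h\downarrow0$. It is \emph{semismooth at $z$} if the same holds for $\xi\in\partial f(z+hd')$ as $h\downarrow0$ and $d'\to d$. If no point is named, the property is required everywhere.
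\end{definition}

By the mean value theorem, the limit equals the directional derivative $f'(z;d)$. If $f$ is semismooth at $z$, then
\begin{equation}\label{ss}
\max_{\xi\in\partial f(y)}\big|f(y)-f(z)-\xi^T(y-z)\big|=o(\|y-z\|)\qquad\text{as }y\to z.
\end{equation}
Indeed, let $y_k=z+h_kd_k$ with $h_k\downarrow0$ and unit vectors $d_k\to d$, and let $\xi_k\in\partial f(y_k)$. Then $f(y_k)-f(z)=h_k\zeta_k^Td_k$ with $\zeta_k\in\partial f(z+h_k'd_k)$ and $0<h_k'<h_k$. The sequences $\zeta_k^Td_k$ and $\xi_k^Td_k$ have the same limit, which gives \eqref{ss}. All locally Lipschitz semialgebraic functions are semismooth \cite{BDL}.

\section{Projection onto Closed Sets}\label{S3}
Let $P_C(z)$ be the nonempty set of points of $C$ nearest to $z$. The \emph{limiting normal cone} $\NC(x)$ at $x\in C$ consists of all limits of vectors $\lambda_k(z_k-p_k)$ with $\lambda_k\ge0$, $p_k\in P_C(z_k)$ and $p_k\to x$. The map $\NC$ has a closed graph, and for convex $C$ it is the usual normal cone \cite[Chapter 6]{RW}. If $y\in C$ and $p\in P_C(y-v)$, then $y-v-p\in\NC(p)$. Comparing $p$ with $y$ also gives
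\begin{equation}\label{proj}
\|y-v-p\|\le\|v\|,\qquad \|p-y\|\le2\|v\|,\qquad 2v^T(p-y)\le-\|p-y\|^2.
\end{equation}

Fix $x\in C$, a nonempty finite set $G\subset\R^n$ and $t>0$. We define a model and its smoothing by
\[
m_G(y):=\max_{h\in G}h^T(y-x),\qquad
\phi(y):=\max_{h\in\conv G}\big\{h^T(y-x)-t\|h\|^2\big\}.
\]
The basic operation of the method takes $y\in C$ to a point $y^+$ by
\begin{equation}\label{step}
g:=P_{\conv G}\Big(\frac{y-x}{2t}\Big),\qquad y^+\in P_C(y-tg).
\end{equation}
Computing $g$ is a convex quadratic program. For $y=x$, the vector $g$ is the least-norm element of $\conv G$, which supplies the direction in \cite{MS}. Repeating \eqref{step} lets $g$ respond to the constraints.

\begin{lemma}\label{model}
Let $\eta\ge t\max_{h\in G}\|h\|^2$, let $y\in C$, and let $g$ and $y^+$ be given by \eqref{step}. Then $\phi(x)\le0$, and
\begin{gather}
g^T(y-x)-t\|g\|^2=\phi(y)\ge m_G(y)-\eta,\label{m1}\\
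m_G(y)-3\eta\le\phi(y^+)\le\phi(y)-\frac{\|y^+-y\|^2}{4t}.\label{m2}
\end{gather}
\end{lemma}
\begin{proof}
The inequalities $\phi(x)\le0$ and $\phi\ge m_G-\eta$ follow from the definitions. Put $u:=y-x$ and $e:=y^+-y$. For $h\in\conv G$, the definition of $g$ gives $(h-g)^T(u-2tg)\le0$, and therefore
\[
h^Tu-t\|h\|^2\le g^Tu-t\|g\|^2-t\|h-g\|^2.
\]
This proves \eqref{m1}. Add $h^Te$ to both sides, use $(h-g)^Te-t\|h-g\|^2\le\|e\|^2/(4t)$, and maximize over $h$. We obtain
\[
\phi(y^+)\le\phi(y)+g^Te+\frac{\|e\|^2}{4t}.
\]
By \eqref{proj}, $g^Te\le-\|e\|^2/(2t)$, which proves the upper bound in \eqref{m2}. For the lower bound, take $h=g$ in the definition of $\phi(y^+)$. Since $\|e\|\le2t\|g\|$,
\[
\phi(y^+)\ge\phi(y)+g^Te\ge\phi(y)-2t\|g\|^2\ge m_G(y)-3\eta.\qedhere
\]
\end{proof}

\section{Stationary Points and Their Certificates}\label{S4}
A point $x^*\in C$ is \emph{stationary} for \eqref{P} if
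\begin{equation}\label{stat}
0\in\partial f(x^*)+\NC(x^*).
\end{equation}
Every local minimizer is stationary \cite[Theorem 8.15]{RW}. For convex $C$, condition \eqref{stat} says that $x^*=P_C(x^*-\xi)$ for some $\xi\in\partial f(x^*)$, which is the notion used in \cite{MS}.

\begin{definition}
A point $x\in C$ is \emph{$(\eps,\delta)$-stationary} if there are $g\in\partial_\eps f(x)$, $p\in C\cap\B_\eps(x)$ and $\nu\in\NC(p)$ with $\|g+\nu\|\le\delta$.
\end{definition}

\begin{lemma}\label{cert}
\begin{itemize}
\item[(i)] Let $x\in C$, $g\in\partial_\eps f(x)$, $y\in\R^n$, $t>0$ and $p\in P_C(y-tg)$. If $\|p-x\|\le\eps$ and $\|p-y\|\le\delta t$, then $x$ is $(\eps,\delta)$-stationary.
\item[(ii)] If $x_k$ is $(\eps_k,\delta_k)$-stationary, $x_k\to x^*$ and $\eps_k,\delta_k\to0$, then $x^*$ is stationary.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The vector $\nu:=(y-tg-p)/t$ belongs to $\NC(p)$, and $g+\nu=(y-p)/t$.

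(ii) Take $g_k$, $p_k$ and $\nu_k$ as in the definition. Along a subsequence, $g_k\to g\in\partial f(x^*)$, and hence $\nu_k\to-g$. Since $p_k\to x^*$ and $\NC$ has a closed graph, $-g\in\NC(x^*)$.
\end{proof}

\section{Derivation of the Algorithm}\label{S5}
We assume that, for a given $z$, we can compute one element of $P_C(z)$, the value $f(z)$, and one arbitrary subgradient $\xi(z)\in\partial f(z)$. For variant R only, we also assume that these selections are Borel measurable and that $\xi(z)=\nabla f(z)$ almost everywhere. No Lipschitz constant has to be known.

\subsection{Taking a Serious Step}
Let $x\in C$ be the current point, let $\eps,\delta>0$, and put
\[
\eta:=\frac{\eps\delta}{25}.
\]
A \emph{serious step} moves to a point $y\in C$ with $f(y)\le f(x)-\eta$. We iterate \eqref{step} and evaluate $f$ when the model predicts a decrease of $3\eta$. If the trial point $y$ is rejected, a \emph{subgradient search} looks for a vector $\xi$ with
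\begin{equation}\label{cut}
\xi\in\partial_\eps f(x),\qquad \xi^T(y-x)\ge-2\eta.
\end{equation}
Adding such a vector to the bundle $G$ is a \emph{null step}.

\begin{algo}[A Projected Descent Step]\label{A1}\leavevmode\\
\textbf{Inputs:} $x\in C$ and $\eps,\delta>0$.\\
\textbf{Outputs:} An indicator $I\in\{0,1,2\}$ and, if $I=1$, a point $y\in C$.
\begin{description}
\item[Step 0.] Set $G:=\{\xi(x)\}$.
\item[Step 1.] Set $y:=x$, $s:=0$ and $T:=0$.
\item[Step 2.] If $m_G(y)>-3\eta$, go to Step 3. Otherwise, if $f(y)\le f(x)-\eta$, return $I=1$ and $y$. Otherwise, call the subgradient search (Algorithm~\ref{A2}). If it reports failure, return $I=0$. If it gives $\xi$ satisfying \eqref{cut}, add $\xi$ to $G$.
\item[Step 3.] Set $t:=\eta/\max\{\delta^2,\max_{h\in G}\|h\|^2\}$, and compute $g$ and $y^+$ by \eqref{step}. If $\|y^+-y\|\le\delta t$ and $\|y^+-x\|\le\eps$, return $I=2$. Otherwise, set $y:=y^+$, $s:=s+tg$ and $T:=T+t$.
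\item[Step 4.] If $\delta T\ge\eps$, compute $p\in P_C(x-s)$, and return $I=2$ if $\|p-x\|\le\eps$.
\item[Step 5.] If $\delta T\ge\eps$ or $\|y-x\|>\eps$, go to Step 1. Otherwise, go to Step 2.
\end{description}
\end{algo}

We call one execution of Steps 2--5 a \emph{pass}, and a jump from Step 5 to Step 1 a \emph{restart}. The restarts divide the passes into \emph{cycles}. The bundle is kept at a restart.

Every pass begins with $y\in C\cap\B_\eps(x)$ and $\delta T<\eps$. Whenever \eqref{step} is computed, Lemma~\ref{model} applies and
\begin{equation}\label{inv}
m_G(y)>-3\eta,\qquad \max\{\delta t,\ t\|g\|\}\le\frac{\eta}{\delta}=\frac{\eps}{25}.
\end{equation}
The vectors $g$ and $s/T$ lie in $\conv G\subseteq\partial_\eps f(x)$. Hence, by Lemma~\ref{cert}(i), the output $I=2$ certifies that $x$ is $(\eps,\delta)$-stationary. For Step 4, the lemma is applied with $(x,T,s/T)$ in place of $(y,t,g)$.

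\begin{lemma}\label{cycle}
Every cycle that ends in a restart contains a null step.
\end{lemma}
\begin{proof}
Suppose that a cycle without null steps ends in a restart after $q$ passes. Then $G$, $t$ and $\phi$ are constant during the cycle. Let $y_0=x,y_1,\dots,y_q$ be its points. We show by induction on $i\le q$ that
\begin{equation}\label{ind}
\|y_{j+1}-y_j\|>\delta t\ \text{ for all }j<i,\qquad \sum_{j<i}\|y_{j+1}-y_j\|\le\frac{24}{25}\eps.
\end{equation}
This is trivial for $i=0$. Assume it for some $i<q$. If $\|y_{i+1}-y_i\|\le\delta t$, then \eqref{inv} and \eqref{ind} give $\|y_{i+1}-x\|\le\eps$, and Step 3 would have returned. So $\|y_{i+1}-y_i\|>\delta t$. Now \eqref{m2} and \eqref{inv} yield
\[
\frac{\delta}{4}\sum_{j\le i}\|y_{j+1}-y_j\|
\le\sum_{j\le i}\frac{\|y_{j+1}-y_j\|^2}{4t}
\le\phi(x)-\phi(y_{i+1})\le3\eta-m_G(y_i)<6\eta.
\]
As $24\eta/\delta=24\eps/25$, the induction is complete. For $i=q$, \eqref{ind} gives $\|y_q-x\|<\eps$ and $\delta T=q\delta t<\eps$. Thus Step 5 does not restart, a contradiction.
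\end{proof}

\begin{theorem}\label{finite}
Let $L\ge\delta$ bound the norms of the subgradients of $f$ on $\B_\eps(x)$, and set
\begin{equation}\label{NQ}
N:=\lceil25L^2/\delta^2\rceil,\qquad Q:=(1+50L/\delta)^n.
\end{equation}
Each cycle has at most $N$ passes. Algorithm~\ref{A1} makes at most $Q$ subgradient searches and at most $Q(N+1)$ projections onto $C$. In particular, it terminates if each search does.
\end{theorem}
\begin{proof}
Since $t\ge\eta/L^2$, after $N$ passes of a cycle we have $\delta T\ge25\eta/\delta=\eps$. So a cycle has at most $N$ passes and $N+1$ projections onto $C$.

Suppose that $\xi$ is added to $G$ at the trial point $y$. Every earlier element $h\in G$ satisfies $h^T(y-x)\le-3\eta$, so $(\xi-h)^T(y-x)\ge\eta$ by \eqref{cut}. As $\|y-x\|\le\eps$, we get $\|\xi-h\|\ge\delta/25$. The open balls of radius $\delta/50$ about the elements of $G$ are therefore disjoint, and they lie in $\B_{L+\delta/50}(0)$. Comparing volumes gives $|G|\le Q$. Hence there are at most $Q-1$ null steps and at most $Q$ searches. By Lemma~\ref{cycle}, there are at most $Q$ cycles.
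\end{proof}

\subsection{Finding a Subgradient for a Null Step}
All three searches work inside $\B_\eps(x)$, so only the inequality in \eqref{cut} has to be tested. None of them involves the composition of $f$ with the projection.

\begin{algo}[A Subgradient Search]\label{A2}\leavevmode\\
\textbf{Inputs:} $x\in C$ and $y\in C\cap\B_\eps(x)$ with $f(y)>f(x)-\eta$.\\
Put $u:=y-x$. If $\xi(y)$ satisfies \eqref{cut}, return it. Otherwise, continue according to the variant.
\begin{description}
\item[Variant E.] Report failure.
\item[Variant B.] Set $\alpha:=0$ and $\beta:=1$, and repeat the following. Let $\lambda:=(\alpha+\beta)/2$. If $f(x+\lambda u)\le f(x)-\lambda\eta$, set $\alpha:=\lambda$. Otherwise, set $\beta:=\lambda$, and return $\xi(x+\lambda u)$ if it satisfies \eqref{cut}.
\item[Variant R.] For $\theta=\frac12,\frac14,\frac18,\dots$, draw $\lambda\in[0,1]$ and $w\in\B_\eps(x)$ uniformly and independently. Set $z:=(1-\theta)(x+\lambda u)+\theta w$, and return $\xi(z)$ if it satisfies \eqref{cut}.
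\end{description}
\end{algo}

\begin{lemma}\label{search}
If $f$ is weakly semismooth, variant B returns a vector after finitely many trials. For every locally Lipschitz $f$, variant R does so almost surely.
\end{lemma}
\begin{proof}
Suppose that variant B does not stop, and let $\omega(\lambda):=f(x+\lambda u)-f(x)+\lambda\eta$. Throughout the search, $\omega(\alpha)\le0<\omega(\beta)$ and $\xi(x+\beta u)^Tu<-2\eta$. The two endpoints converge to a point $\bar\lambda$ with $\omega(\bar\lambda)\le0$. Hence $\beta>\bar\lambda$ at all times, and
\[
\frac{f(x+\beta u)-f(x+\bar\lambda u)}{\beta-\bar\lambda}>-\eta.
\]
Letting $\beta\downarrow\bar\lambda$ gives $f'(x+\bar\lambda u;u)\ge-\eta$. By weak semismoothness, this derivative is the limit of $\xi(x+\beta u)^Tu$, which is at most $-2\eta$. This is a contradiction.

For variant R, let $L$ be as in Theorem~\ref{finite}, fix $\theta$, and put $X:=\xi(z)^Tu$. The point $z$ has a density. By Fubini's theorem, for almost every $w$ we have $\xi(z)=\nabla f(z)$ for almost every $\lambda$. Integrating in $\lambda$ gives
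\[
\mathbb{E}X=\frac{\mathbb{E}\big[f((1-\theta)y+\theta w)-f((1-\theta)x+\theta w)\big]}{1-\theta}
\ge\frac{-\eta-3L\eps\theta}{1-\theta}.
\]
For all small $\theta$, the right side is at least $-3\eta/2$. Since $X\le L\eps$, the event $X\ge-2\eta$ then has probability at least $\eta/(2L\eps+4\eta)$. The trials are independent, so one of them succeeds almost surely.
\end{proof}

Variant E may fail. The next lemma excludes failure near a point of semismoothness, provided that the parameters are chosen in the right order.

\begin{lemma}\label{endpoint}
Let $f$ be semismooth at $x^*\in C$, and let $\delta>0$. For every sufficiently small $\eps>0$ there is $r>0$ such that Algorithm~\ref{A1} with variant E does not return $I=0$ for any $x\in C\cap\B_r(x^*)$.
\end{lemma}
\begin{proof}
By \eqref{ss}, for all small $\eps$ we have
\[
\xi^T(y-x^*)\ge f(y)-f(x^*)-\frac{\delta}{100}\|y-x^*\|
\qquad\text{for }y\in\B_{2\eps}(x^*),\ \xi\in\partial f(y).
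\]
Let $L>0$ bound the subgradients on $\B_{2\eps}(x^*)$, and set $r:=\min\{\eps,\eta/(4L)\}$. If $x\in\B_r(x^*)$ and the search is called at $y$, then $y\in\B_{2\eps}(x^*)$ and $f(y)-f(x)>-\eta$. Therefore
\[
\xi(y)^T(y-x)\ge f(y)-f(x)-\frac{2\eps\delta}{100}-2Lr>-\eta-\frac\eta2-\frac\eta2=-2\eta.\qedhere
\]
\end{proof}

\subsection{Main Algorithm}
Lemma~\ref{endpoint} needs $\eps$ to be small relative to $\delta$, by an unknown amount. We therefore let $(\eps,\delta)$ run through the \emph{schedule}
\[
(1,1),\ (\tfrac12,1),\ (\tfrac12,\tfrac12),\ (\tfrac14,1),\ (\tfrac14,\tfrac12),\ (\tfrac14,\tfrac14),\ \dots,
\]
which lists the pairs $(2^{-a},2^{-b})$ with integers $0\le b\le a$ in the lexicographic order of $(a,b)$. After each serious step the schedule starts again.

\begin{algo}[Main Algorithm]\label{A3}\leavevmode\\
\textbf{Inputs:} $x_0\in C$ and a tolerance $\tau\ge0$.\\
Set $(\eps_0,\delta_0):=(1,1)$. For $k=0,1,2,\dots$, do the following.
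\begin{description}
\item[Step 1.] Run Algorithm~\ref{A1} with inputs $x_k,\eps_k,\delta_k$, and let $I_k$ be its indicator.
\item[Step 2.] If $I_k=2$ and $\delta_k\le\tau$, return $x_k$.
\item[Step 3.] If $I_k=1$, set $x_{k+1}:=y$ and $(\eps_{k+1},\delta_{k+1}):=(1,1)$. Otherwise, set $x_{k+1}:=x_k$ and let $(\eps_{k+1},\delta_{k+1})$ be the next pair in the schedule.
\end{description}
\end{algo}

The iterates are feasible and $\{f(x_k)\}$ is nonincreasing. Since $\eps_k\le\delta_k$, a returned point is $(\tau,\tau)$-stationary.

\section{Convergence Analysis}\label{S6}
We first show that every pair of the schedule is tried without a serious step arbitrarily close to every cluster point.

\begin{lemma}\label{sweep}
Suppose that Algorithm~\ref{A3} generates an infinite sequence with a cluster point $x^*$. For every pair $(\eps,\delta)$ of the schedule and every $r>0$, there is an index $k$ with
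\[
(\eps_k,\delta_k)=(\eps,\delta),\qquad \|x_k-x^*\|\le r,\qquad I_k\ne1.
\]
\end{lemma}
\begin{proof}
\textbf{Case (i): infinitely many serious steps.} Let $K:=\{k\ge1: I_{k-1}=1\}$. The iterate is constant from one index of $K$ until the next, so $x^*$ is a cluster point of $\{x_k\}_{k\in K}$. By monotonicity and continuity, $f(x_k)\downarrow f(x^*)$. Choose $l\in K$ with
\[
\|x_l-x^*\|\le r,\qquad f(x_l)-f(x^*)<\eps^2/25.
\]
The schedule starts again at iteration $l$. Every pair $(\eps',\delta')$ up to and including $(\eps,\delta)$ has $\delta'\ge\eps'\ge\eps$. A serious step from $x_l$ with such a pair would give a value below $f(x^*)$, which is impossible. So the algorithm reaches $(\eps,\delta)$ without leaving $x_l$, and it takes no serious step with that pair.

\textbf{Case (ii): finitely many serious steps.} After the last one, or from the start if there is none, $x_k=x^*$ and the algorithm runs through the entire schedule.
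\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $C\subseteq\R^n$ be nonempty and closed, let $f$ be locally Lipschitz, and run Algorithm~\ref{A3} from any $x_0\in C$ with $\tau=0$.
\begin{itemize}
\item[(i)] Variant E generates an infinite sequence $\{x_k\}$ and evaluates $f$ and $\xi$ only in $C$. Every cluster point of $\{x_k\}$ at which $f$ is semismooth is stationary.
\item[(ii)] If $f$ is weakly semismooth, variant B generates an infinite sequence $\{x_k\}$ and evaluates $f$ and $\xi$ only in $\conv C$. Every cluster point of $\{x_k\}$ is stationary.
\item[(iii)] Almost surely, variant R generates an infinite sequence $\{x_k\}$, and every cluster point of $\{x_k\}$ is stationary.
\end{itemize}
Suppose in addition that $S:=\{x\in C:f(x)\le f(x_0)\}$ is bounded and, in case (i), that $f$ is semismooth at every point of $S$. Then $f(x_k)$ decreases to the value of $f$ at a stationary point. Moreover, for every $\tau>0$ the algorithm stops after finitely many evaluations at a $(\tau,\tau)$-stationary point. In case (iii), these statements hold almost surely.
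\end{theorem}
\begin{proof}
Each search terminates: trivially in variant E, and by Lemma~\ref{search} in variants B and R. In variant R there are at most countably many searches, so almost surely all of them terminate, and we argue on this event. By Theorem~\ref{finite}, each iteration is finite, so the sequence $\{x_k\}$ is infinite. The claims about the evaluation points follow from the statements of Algorithms~\ref{A1} and~\ref{A2}.

Let $x^*$ be a cluster point, with $f$ semismooth at $x^*$ in case (i). Fix an integer $b\ge0$ and let $\delta:=2^{-b}$. There are $\eps=2^{-a}\le\delta$ and $r\in(0,\delta]$ such that Algorithm~\ref{A1} with parameters $(\eps,\delta)$ does not return $I=0$ at any point of $C\cap\B_r(x^*)$. For variant E this is Lemma~\ref{endpoint}, and the other variants never return $I=0$. Lemma~\ref{sweep} now gives an index $k(b)$ with
\begin{equation}\label{kb}
I_{k(b)}=2,\qquad \eps_{k(b)}\le\delta_{k(b)}=2^{-b},\qquad \|x_{k(b)}-x^*\|\le2^{-b}.
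\end{equation}
Thus $x_{k(b)}$ is $(2^{-b},2^{-b})$-stationary. Letting $b\to\infty$, we conclude from Lemma~\ref{cert}(ii) that $x^*$ is stationary.

If $S$ is bounded, a cluster point $x^*\in S$ exists, and $f(x_k)\downarrow f(x^*)$. A run with $\tau>0$ agrees with a run with $\tau=0$ until it stops. By \eqref{kb}, it stops no later than iteration $k(b)$, where $2^{-b}\le\tau$.
\end{proof}

\begin{remark}
The proof uses only that a serious step is feasible and lowers $f$ by $\eta_k:=\eps_k\delta_k/25$. An iteration may therefore first try the points $p\in P_C(x_k-t\xi(x_k))$ for $t=1,\frac12,\dots,\eps_k$, and accept one that achieves this decrease. With this addition, the method also retains the stronger conclusion of \cite{KKL} for upper-$C^2$ functions. Such a function satisfies $f(p)\le f(x)+\xi(x)^T(p-x)+\kappa\|p-x\|^2$ near $x^*$, for some $\kappa>0$. For a fixed small $t=2^{-i}\le1/(4\kappa)$, rejection of $p$ and \eqref{proj} give $\|p-x_k\|^2<4t\eta_k$. Applying Lemma~\ref{sweep} with $\eps,r\to0$, we obtain $x^*\in P_C(x^*-t\xi^*)$ for some $\xi^*\in\partial f(x^*)$.
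\end{remark}

We turn to the cost of a certificate. The factor $Q$ in Theorem~\ref{finite} is exponential in $n$. It disappears when $C$ is close to convex at the working scale.

\begin{lemma}\label{norestart}
Let $L$ be as in Theorem~\ref{finite} and put $R:=3\eps L/\delta$. Suppose that
\begin{equation}\label{reg}
\nu^T(z-y)\le\frac{\delta}{10L}\|\nu\|\,\|z-y\|\qquad\text{for all }y,z\in C\cap\B_R(x),\ \nu\in\NC(y).
\end{equation}
Then Algorithm~\ref{A1} makes no restart.
\end{lemma}
\begin{proof}
Fix $z\in C\cap\B_R(x)$ and consider a pass of the first cycle. By \eqref{m1} and \eqref{inv}, $g^T(y-x)-t\|g\|^2>-4\eta$. Hence
\[
\|y-tg-z\|^2\le\|y-z\|^2+2tg^T(z-x)+8\eta t.
\]
Let $\nu:=y-tg-y^+\in\NC(y^+)$. By \eqref{proj} and \eqref{inv}, $\|\nu\|\le tL$ and $\|y^+-x\|\le1.08\,\eps\le R$. So \eqref{reg} gives
\[
\|y^+-z\|^2\le\|y-tg-z\|^2+2\nu^T(z-y^+)\le\|y-tg-z\|^2+0.2\,\delta t\,\big(\|z-x\|+1.08\,\eps\big).
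\]
We add these inequalities over the passes made so far and use $\delta T\le1.04\,\eps$. After every update in Step 3,
\begin{equation}\label{sum}
\|y-z\|^2\le\|z-x\|^2+2s^T(z-x)+0.21\,\eps\|z-x\|+0.56\,\eps^2.
\end{equation}
Taking $z=x$ shows that $\|y-x\|<\eps$. A restart is therefore possible only if $\delta T\ge\eps$.

In that case Step 4 computes $p\in P_C(x-s)$. Let $D:=\|p-x\|$. By \eqref{proj}, we have $D\le2TL\le R$, and the normal vector $x-s-p$ at $p$ has norm at most $TL$. Applying \eqref{reg} to this vector yields
\[
D^2+s^T(p-x)=(x-s-p)^T(x-p)\le0.104\,\eps D.
\]
Together with \eqref{sum} for $z=p$, this gives $D^2\le0.42\,\eps D+0.56\,\eps^2$. Thus $D<\eps$, and Step 4 returns $I=2$.
\end{proof}

Condition \eqref{reg} always holds for convex sets. If $C$ has reach at least $\rho>0$, then $\nu^T(z-y)\le\|\nu\|\,\|z-y\|^2/(2\rho)$ for $y,z\in C$ and $\nu\in\NC(y)$ \cite[Theorem 4.8]{Federer}. In that case \eqref{reg} holds whenever $\eps\le\rho\delta^2/(30L^2)$. Compact $C^2$ manifolds have positive reach.

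\begin{theorem}\label{cost}
Let $\Delta:=f(x_0)-\inf_Cf<\infty$, and let $L\ge1$ bound the subgradients of $f$ within distance $1$ of $S$. Use variant B with $f$ weakly semismooth, or use variant R, in which case the conclusions hold almost surely.
\begin{itemize}
\item[(i)] Fix $\eps,\delta\in(0,1]$. Starting at $x_0$, repeat Algorithm~\ref{A1} with these parameters as long as it returns a serious step. On any closed set $C$, an $(\eps,\delta)$-stationary point is certified within $M:=1+25\Delta/(\eps\delta)$ calls. This takes at most $MQ$ searches and $MQ(N+1)$ projections onto $C$, with $N$ and $Q$ as in \eqref{NQ}.
\item[(ii)] If \eqref{reg} holds for every $x\in S$, the numbers of searches and of projections in (i) are each at most
\[
M(N+1)\le\Big(1+\frac{25\Delta}{\eps\delta}\Big)\frac{27L^2}{\delta^2}.
\]
\item[(iii)] If $C$ is convex and $\tau\in(0,1]$, Algorithm~\ref{A3} stops after at most $192(1+100\Delta/\tau^2)L^2/\tau^2$ searches and as many projections onto $C$.
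\end{itemize}
\end{theorem}
\begin{proof}
In (i) there are at most $\Delta/\eta$ serious steps, and the first call that is not serious returns $I=2$. The counts in (i) and (ii) then follow from Theorem~\ref{finite} and Lemma~\ref{norestart}.

For (iii), let $a\ge0$ be the least integer with $2^{-a}\le\tau$, so that $4^a\le4/\tau^2$. At the pair $(2^{-a},2^{-a})$, the algorithm either takes a serious step or stops, so no later pair is used. Each serious step thus lowers $f$ by at least $4^{-a}/25\ge\tau^2/100$. One sweep through the schedule up to this pair costs at most
\[
\sum_{i=0}^a\sum_{j=0}^i27L^24^j\le48L^24^a\le192L^2/\tau^2
\]
searches or projections, and there are at most $1+100\Delta/\tau^2$ sweeps.
\end{proof}

As in \cite{KL}, these bounds count searches, and one search may need several evaluations. By \cite{DY}, a deterministic bound on evaluations that is independent of $n$ is not available for general Lipschitz functions. For convex sets, the order in (ii) is that of the randomized evaluation bound in \cite{BK}, and we claim no improvement of that bound. The new cases in Theorem~\ref{cost} are the nonconvex ones.

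\section{Examples}\label{S7}
\subsection{Failure of the Least-Norm Direction}\label{ex1}
We show that the method of \cite{MS} can fail under the assumptions of that paper, whose notation we use here. Let
\[
f(x):=|x_1-x_2|+2x_2+\tfrac12x_3=\max\{a^Tx,b^Tx\},\qquad C:=\{x\in\R^3:x_2\ge0,\ x_3\ge-1\},
\]
where $a:=(1,1,\frac12)$ and $b:=(-1,3,\frac12)$. Start at the origin with the subgradient $a$. The sublevel set is bounded. The origin is not stationary, since $f$ is convex and decreases along the feasible direction $-e_3$.

The residual of \cite{MS} is $W=(1,0,\frac12)$, and $\|W\|>1>\delta_0$. So a line search is made along $d=-a/\|a\|$. Its trial points have the form
\[
\big(-\min\{s,\alpha\},\ 0,\ -\min\{s/2,\alpha\}\big),\qquad 0<s\le\tfrac23,
\]
where $\alpha$ is the radius of the box used in \cite{MS}, or $\alpha=\infty$ for a projection onto $C$. At each of them $f>0$, so the subgradient search is called. It stops only at a subgradient with $\xi^Td\ge-c\|a\|$, where $c<1$. But every subgradient of $f$ lies in the segment $[a,b]$, and $b^Ta=\|a\|^2$. Hence $\xi^Td=-\|a\|$ always, and the search never stops.

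This contradicts \cite[Theorem 5.2]{MS}. The proof given there equates the directional derivative of $f\circ P_{C_k}$ with a limit of the numbers $\xi_i^Td_k$, which omits the derivative of the projection. By Theorem~\ref{main}, each of our variants finds the minimum value of this problem in the limit.

\subsection{The Normal Cone Cannot Be Reduced}\label{ex2}
Call a method a \emph{span descent method} if it has the following two properties. Its iterates are feasible and satisfy $f(x_k)\le f(x_0)$. Each iterate, and each point at which it evaluates $f$, $\xi$ or $P_C$, lies in the linear span of $x_0$ and the subgradients and projections obtained earlier. Variants E and B are of this type, as are the line search methods of \cite{OW,KKL}.

For the objectives treated in \cite{OW,KKL}, cluster points satisfy \eqref{stat} with the regular normal cone $\widehat{\mathcal N}_C$, the polar of the tangent cone, in place of $\NC$. No span descent method has this property for all convex piecewise linear objectives. To see this, let $V:=\{x\in\R^3:x_3=0\}$, let $d:=(0,1,2)$, and put
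\[
f(x):=2|x_1|-x_2,\qquad C:=C_1\cup[0,d],\qquad C_1:=\{x\in V:x_2\le|x_1|\}.
\]
For $z\in V$ we have $\dist(z,C_1)^2\le\frac12\|z\|^2$ and $\dist(z,[0,d])^2\ge\frac45\|z\|^2$. Thus $P_C(z)\subset V$. All subgradients lie in $V$ as well, so a span descent method started at $0$ stays in $V$. Since $f>0$ on $C_1\setminus\{0\}$, all its iterates equal $0$. However, $d$ is tangent to $C$ at $0$, and $\xi^Td=-1$ for every $\xi\in\partial f(0)$. Therefore $0\notin\partial f(0)+\widehat{\mathcal N}_C(0)$.

\subsection{Feasible Evaluations Need More Than Weak Semismoothness}\label{ex3}
Variant E assumes semismoothness, while variant B may evaluate $f$ outside a nonconvex set $C$. We show that a span descent method cannot avoid both concessions, even when $C$ is the unit sphere of $\R^3$.

Let $V$ be as above and $\Gamma:=C\cap V$. Put $v:=e_1-e_3$ and $d:=-e_1-e_3$, so that $v^Td=0$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$. Let $\psi(x):=(v^Tx)\chi(Ax)$, where the linear map $A$ fixes $v^\perp$ and multiplies $v$ by $\mu\ge1$. Then $\psi$ is supported in the unit ball and $\nabla\psi(0)=v$. On its support, $|v^Tx|\le\sqrt2/\mu$. Since $d^T\nabla\psi(x)=(v^Tx)\,d^T\nabla\chi(Ax)$, a large $\mu$ gives $|d^T\nabla\psi|\le\frac12$ everywhere.

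Choose distinct points $c_j\in C\setminus\Gamma$ that cluster at every point of $\Gamma$, with $\rho_j:=\dist(c_j,\Gamma)\le\frac12$ and $\rho_j\to0$. Choose radii $0<r_j\le\rho_j^3$ such that the balls $\B_{r_j}(c_j)$ are disjoint. These balls do not meet $\Gamma$. Define
\[
f(x):=x_3-x_2+\sum_jr_j\,\psi\Big(\frac{x-c_j}{r_j}\Big).
\]
The partial sums have uniformly bounded gradients, and their derivatives along $d$ are at most $-\frac12$. So $f$ is Lipschitz, and $\xi^Td\le-\frac12$ for all its subgradients $\xi$. Outside $\Gamma$ the sum is locally finite, so $f$ is smooth there.

Let $z\in\Gamma$ and let $u$ be a unit vector. For small $h>0$ we have $\dist(z+hu,C)\ge h^2/3$. If $z+hu\in\B_{r_j}(c_j)$, then $\rho_j\le h+r_j$, so $\rho_j\le2h$ and $h^2/3\le r_j\le8h^3$. This is impossible for small $h$. Hence, for small $h$, the point $z+hu$ lies outside the closed set $\Gamma\cup\bigcup_j\B_{r_j}(c_j)$, and $\partial f(z+hu)=\{e_3-e_2\}$. It follows that $f$ is weakly semismooth.

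Since $\nabla f(c_j)=e_1-e_2$, we may take $\xi(z)=e_1-e_2\in V$ for every $z\in\Gamma$. The projection maps $V\setminus\{0\}$ into $V$, and we select $e_2$ as the projection of $0$. A span descent method that starts at $e_2$ and evaluates $f$ and $\xi$ only in $C$ therefore stays in $V$. On $\Gamma$ we have $f(x)=-x_2$, so all its iterates equal $e_2$. This point is not stationary, because $\NC(e_2)=\R e_2$ is orthogonal to $d$, whereas $\xi^Td\le-\frac12$ for all $\xi\in\partial f(e_2)$.

\section{Concluding Remarks}\label{S8}
Projected descent for weakly semismooth functions needs no assumption on the feasible set beyond closedness. Differentiability of the projection plays no role, because projections are applied to a smooth model and new subgradients are tested against the actual displacement $y-x$. Sections~\ref{ex2} and~\ref{ex3} show that, for span descent methods, the limiting normal cone in Theorem~\ref{main} cannot be replaced by the regular one, and parts (i) and (ii) cannot be merged.

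Our results concern cluster points and certificates, and we do not assert that the iterates converge. On irregular sets, our bound on the number of null steps is exponential in the dimension. The constants were chosen to keep the proofs short, and the method has not been tested numerically.

\end{document}
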